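\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ion}{I_{\mathrm{ion}}}
\newcommand{\mean}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\title{The role of the ionic current and of the conductivities in BDDC and FETI-DP deluxe solvers for the cardiac Bidomain equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper and lower bounds are proved for BDDC and FETI-DP preconditioners with deluxe scaling, applied to the Jacobian systems of a segregated implicit, mass-lumped discretization of the three-dimensional Bidomain equations. The ionic model enters these systems through a nodal reaction coefficient $\gamma$, which is only assumed to be nonnegative.
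With vertex and edge constraints, and conductivities comparable in neighbouring subdomains, the condition number is at most $C\Lambda(1+\log(H/h))^2$. Here $\Lambda$ never exceeds the anisotropy ratio, and $C$ depends neither on the time step nor on the size or oscillation of $\gamma$. This removes one logarithm and the whole reaction term from the bound of Huynh, Pavarino and Scacchi.
Arbitrary conductivity jumps between subdomains introduce two further factors. One is at most the square root of the contrast of $\gamma$. The other exceeds one only if the better conducting medium changes between neighbours, and face constraints remove it when the contrast of $\gamma$ is bounded.
Examples on a cube show that the squared logarithm is attained, that the dependence on $\Lambda$ and on each of the two factors is sharp up to logarithms, and that the first bound is false for the $\rho$-scaling.
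\end{abstract}

\section{Introduction}

This work studies how the coefficients of the cardiac Bidomain system affect the convergence of two dual-primal methods: Balancing Domain Decomposition by Constraints (BDDC) and Dual-Primal Finite Element Tearing and Interconnecting (FETI-DP). The system couples the intra- and extracellular potentials through the capacitive and ionic currents of the cell membrane \cite{CPS}. In the segregated implicit scheme of \cite{MP}, each Newton step requires the solution of a symmetric reaction-diffusion system. Its reaction coefficient,
\[
\gamma=\chi C_m+\tau\,\partial \Ion/\partial v,
\]
with $\tau$ the time step, follows the excitation front. It changes at every iteration and has no relation to the subdomain partition.

FETI-DP goes back to \cite{Farhat} and BDDC to \cite{Dohrmann}. Their spectra essentially coincide \cite{MDT,LW,MS}. For scalar elliptic problems, the condition number is $O(L^2)$ uniformly in subdomain-wise coefficient jumps \cite{KWD}, where throughout
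\[
L=1+\log(H/h).
\]
Zampini \cite{Zampini} extended this type of estimate to the semi-implicit Bidomain system. For the Jacobian system and the deluxe scaling of \cite{DW}, Huynh, Pavarino and Scacchi \cite[Theorem 5.2 and Lemma 5.1]{HPS} obtained the bound\footnote{The factor $\tau$ in the denominator is missing from the printed theorem, but appears in the lemma from which the theorem is derived.}
\begin{equation}\label{old}
\cond\le C\,\Theta L^3,\qquad
\Theta=\max_{j,\ \star=i,e}\frac{\tau\sigma_M^{\star(j)}+H^2\gamma_M}{\tau\sigma_m^{\star(j)}} .
\end{equation}
Here $\sigma_m^{\star(j)},\sigma_M^{\star(j)}$ are the extreme conductivities in the $j$-th subdomain and $\gamma_M=\max\gamma$. In Huynh's analysis of the monolithic scheme \cite{Huynh}, the logarithm has exponent three for the deluxe scaling and two for the $\rho$-scaling. Uniformity in the time step has been studied for scalar parabolic problems \cite{Dryja}. Recent estimates of this kind cover scalar equations in two dimensions with a constant reaction coefficient \cite{TZZ} and a mixed discretization of the cell-by-cell cardiac model \cite{CKPZ}.

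The main contribution of this paper is Theorem \ref{main}, which requires only $\gamma\ge0$ of the ionic model and changes nothing in the algorithms of \cite{HPS}.
\begin{itemize}
\item If neighbouring subdomains have comparable conductivities, vertex and edge constraints give $\cond\le C\Lambda L^2$ for \emph{every} nonnegative nodal function $\gamma$ and every $\tau$. The effective anisotropy $\Lambda$ is at most $\max\sigma_M/\sigma_m$. For small time steps, it stays bounded even if one of the two conductivity tensors degenerates.
\item For arbitrary jumps between subdomains, $\cond\le C\Lambda(\varkappa L^2+\nu L)$. Here $\nu$ is at most the square root of the contrast $\max\gamma/\min\gamma$, and at most $H/h$. The factor $\varkappa$ equals one if the same medium is the better conductor everywhere.
\item Face constraints remove $\varkappa$ if the contrast of $\gamma$ is bounded.
\end{itemize}
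Theorem \ref{lower} shows by examples that none of $L^2$, $\Lambda$, $\nu$, $\varkappa$ can be dropped. In particular, and unlike in the scalar elliptic case, vertex and edge constraints are not robust with respect to all conductivity jumps.

The proofs use the minimization property of the deluxe average; see \cite{DW,PD}. It allows us to compare this average with any other interface function, even one that depends nonlinearly on the data. For the first bound we take the pointwise median of zero and the two traces of the transmembrane potential. The stability of truncations in $H^1$ is classical, but we know of no earlier use of it for this purpose. The treatment of constants that saves the third logarithm is that of \cite{KWD}. Working with one potential and the transmembrane potential is the usual parabolic-elliptic formulation \cite{CPS}. The logarithmic test function of Section \ref{sec:lower} is modelled on those of \cite{BS,BH}.

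Sections \ref{sec:model} and \ref{sec:num} describe the model and its discretization, and Section \ref{sec:dd} the preconditioners. The upper bounds are proved in Section \ref{sec:conv} and the lower bounds in Section \ref{sec:lower}.

\section{The cardiac Bidomain model}\label{sec:model}

Let $\Omega\subset\mathbb R^3$ be a bounded connected domain. The unknowns are the intra- and extracellular potentials $u^i,u^e$ and the ionic variables $w$. With $v=u^i-u^e$, they satisfy
\[
\begin{cases}
\chi C_m\,\partial_t v-\operatorname{div}(D_i\nabla u^i)+\Ion(v,w)=0,\\
-\chi C_m\,\partial_t v-\operatorname{div}(D_e\nabla u^e)-\Ion(v,w)=-I^e_{\mathrm{app}},\\
\partial_t w=R(v,w),
\end{cases}
\]
with insulating boundary conditions and an applied current of zero mean. The constant $\chi C_m$ is the membrane capacitance per unit volume. The conductivity tensors $D_i,D_e$ are symmetric, positive semidefinite, bounded and measurable. No particular form of $\Ion$ or $R$ is assumed.

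For a pair $y=(y^i,y^e)$ we write $[y]=y^i-y^e$. We will often specify a pair by giving $[y]$ and one of its components. The symbol $\star$ stands for $i$ or $e$, and $\star'$ for the other one.

\section{Numerical methods}\label{sec:num}

{\bf a) Space discretization.}
Let $V_h$ be the $Q_1$ finite element space on a conforming, shape-regular, quasi-uniform mesh with maximal element diameter $h$. We denote the nodal basis by $\{\varphi_x\}$ and the nodal interpolant by $I^h$. As in \cite{HPS}, the mass matrix is lumped, with weights $m_x=\int_\Omega\varphi_x$.

\medskip\noindent
{\bf b) Decoupled implicit time discretization.}
A time step of length $\tau$ first updates $w$ with the old value of $v$. It then applies the backward Euler method to the two potentials, with $w$ fixed. The resulting nonlinear system is solved by Newton's method.

\medskip\noindent
{\bf c) The Jacobian bilinear form.}
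At a Newton iterate $(v,w)$, the Jacobian is the matrix of
\[
a(u,y)=\tau\sum_{\star=i,e}\int_\Omega D_\star\nabla u^\star\cdot\nabla y^\star+\sum_x m_x\gamma_x\,[u](x)\,[y](x),
\qquad
\gamma_x=\chi C_m+\tau\frac{\partial\Ion}{\partial v}(v(x),w(x)).
\]
Our only assumption on the membrane model is
\begin{equation}\label{pos}
\gamma_x\ge0\quad\text{at every node }x.
\end{equation}
This is slightly weaker than the assumption $\gamma_x\ge c>0$ of \cite{HPS}. We set $\gamma_m=\min_x\gamma_x$ and $\gamma_M=\max_x\gamma_x$.

\section{Dual-primal preconditioners for Newton-Krylov solvers}\label{sec:dd}

\subsection{Non-overlapping dual-primal spaces}

The domain is split into subdomains $\Omega_1,\dots,\Omega_N$ resolved by the mesh, with diameters comparable to their maximum $H>h$. We make the usual geometric assumptions of \cite[Chapter 4]{TW}. The subdomains are uniformly Lipschitz polyhedra, each formed by a bounded number of shape-regular coarse elements. Uniformly bi-Lipschitz images of such a configuration are also allowed.

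The nodes of the interface $\Gamma$ are partitioned into vertices, open edges $\cE$ and open faces $\cF$. Edges and vertices lying on $\partial\Omega$ are included if they belong to two or more subdomains. An edge has of the order of $H/h$ nodes, and a face of the order of $(H/h)^2$. A \emph{class} $G$ is an edge or a face, and $\cN_G$ is the set of indices of the subdomains that share it. Subdomains that share a class are \emph{neighbours}.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the regularity of the mesh and of the partition, and $A\sim B$ if also $B\lesssim A$. Thus $C$ is independent of $h$, $H$, $N$, $\tau$, $\gamma$ and the conductivities.

For $f\in V_h(\Omega_j)$, let $|f|_j$ be the $H^1(\Omega_j)$ seminorm and $\|f\|_j$ the $L^2(\Omega_j)$ norm, and put
\[
\|f\|_{\gamma,j}^2=\sum_{x\in\overline\Omega_j}m_x^{(j)}\gamma_xf(x)^2,\qquad m^{(j)}_x=\int_{\Omega_j}\varphi_x\sim h^3 .
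\]
Let $\sigma_m^{\star(j)}I\le D_\star\le\sigma_M^{\star(j)}I$ in $\Omega_j$, with $\sigma_m^{\star(j)}\ge0$ and $\sigma_M^{\star(j)}>0$. Set
\[
\alpha_j^\star=\tau\sigma_M^{\star(j)},\qquad \epsilon_j=\min\{\alpha_j^i,\alpha_j^e\}+h^2\gamma_m .
\]
In each subdomain we fix a \emph{dominant} component $s(j)\in\{i,e\}$, one for which $\alpha_j^\star$ is largest. The local energy and its isotropic majorant are
\[
a_j(y)=\tau\sum_\star\int_{\Omega_j}D_\star\nabla y^\star\cdot\nabla y^\star+\|[y]\|_{\gamma,j}^2,\qquad
b_j(y)=\sum_\star\alpha_j^\star|y^\star|_j^2+\|[y]\|_{\gamma,j}^2 .
\]
We assume that the \emph{effective anisotropy}
\begin{equation}\label{Lambda}
\Lambda=\max_{j,\star}\ \frac{\sigma_M^{\star(j)}}{\sigma_m^{\star(j)}+\min\{\sigma_m^{\star'(j)},\,h^2\gamma_m/\tau\}}
\end{equation}
is finite. Clearly $1/2\le\Lambda\le\max_{j,\star}\sigma_M^{\star(j)}/\sigma_m^{\star(j)}$.

\begin{lemma}\label{ell}
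For $y\in V_h(\Omega_j)^2$ and $s=s(j)$,
\begin{gather}
a_j(y)\le b_j(y)\lesssim\Lambda\,a_j(y),\label{ab}\\
b_j(y)\sim\alpha_j^s|y^s|_j^2+\epsilon_j|[y]|_j^2+\|[y]\|_{\gamma,j}^2 .\label{split}
\end{gather}
\end{lemma}

\begin{proof}
The inverse inequality gives $h^2\gamma_m|[y]|_j^2\lesssim\|[y]\|_{\gamma,j}^2$. Since $y^\star=y^{\star'}\pm[y]$,
\[
\min\{\tau\sigma_m^{\star'(j)},h^2\gamma_m\}\,|y^\star|_j^2\le2\tau\sigma_m^{\star'(j)}|y^{\star'}|_j^2+2h^2\gamma_m|[y]|_j^2\lesssim a_j(y).
\]
Adding $\tau\sigma_m^{\star(j)}|y^\star|_j^2\le a_j(y)$ proves \eqref{ab}. The same two facts, together with $\alpha_j^{s'}\le\alpha_j^s$, give \eqref{split}.
\end{proof}

Let $S^{(j)}$ be the Schur complement of $a_j$ on the nodes of $\Gamma^{(j)}=\Gamma\cap\partial\Omega_j$. Thus $|u_j|^2_{S^{(j)}}$ is the minimum of $a_j$ over all extensions of the trace $u_j$. For a family of traces $u=(u_j)$ we put $|u|_S^2=\sum_j|u_j|^2_{S^{(j)}}$.

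Let $\mean{f}{G}$ be the arithmetic mean of the nodal values of $f$ on $G$. The space $\widetilde W_\Gamma$ consists of the families whose vertex values, and whose means over the \emph{primal} classes, agree between subdomains for both potentials. In the coarse space V+E the primal classes are the edges. In V+E+F they are the edges and the faces. The subspace of continuous families is $\widehat W_\Gamma$. The null space of $|\cdot|_S$ in $\widetilde W_\Gamma$ consists of globally constant pairs, and we always work modulo this null space.

\subsection{Restriction operators and scaling}

Let $R_G$ restrict both potentials to the nodes of $G$, and write $u_{j,G}=R_Gu_j$. A \emph{scaling} is a family of matrices $D_G^{(j)}$ with $\sum_{j\in\cN_G}D_G^{(j)}=I$. It defines a projection $E_D$ of $\widetilde W_\Gamma$ onto $\widehat W_\Gamma$, which keeps the vertex values and equals $\hat u_G=\sum_jD_G^{(j)}u_{j,G}$ on $G$. We put $P_D=I-E_D$.

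\medskip\noindent
{\bf $\rho$-scaling.} The component $\star$ of $u_{j,G}$ has the weight $\sigma_M^{\star(j)}/\sum_{k\in\cN_G}\sigma_M^{\star(k)}$.

\medskip\noindent
{\bf Deluxe scaling.} With the positive definite matrices $S_G^{(j)}=R_GS^{(j)}R_G^T$,
\[
\hat u_G=\Big(\sum_{j\in\cN_G}S_G^{(j)}\Big)^{-1}\sum_{j\in\cN_G}S_G^{(j)}u_{j,G}.
\]
On a primal class one often changes basis first. The formula is then used on the subspace of vectors with zero means, and the common means are added afterwards. All our results hold for both versions.

Given $u\in\widetilde W_\Gamma$, we call functions $y_j\in V_h(\Omega_j)^2$, $j\in\cN_G$, \emph{admissible for $G$} if
\begin{itemize}
\item[(i)] $y_j$ vanishes at the nodes of $\Gamma^{(j)}\setminus G$;
\item[(ii)] the values of $u_j-y_j$ on $G$ do not depend on $j$;
\item[(iii)] $\mean{y_j}{G}=0$ if $G$ is primal.
\end{itemize}

\begin{lemma}\label{compare}
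Let $y_j^G$ be admissible for $G$, for every class $G$. Then the deluxe scaling satisfies
\[
|P_Du|_S^2\lesssim\sum_G\sum_{j\in\cN_G}a_j(y_j^G).
\]
\end{lemma}

\begin{proof}
The function $P_Du$ vanishes at the vertices, and each subdomain has a bounded number of classes. Hence $|P_Du|_S^2\lesssim\sum_G\Phi_G(\hat u_G)$, where
\[
\Phi_G(z)=\sum_{j\in\cN_G}(u_{j,G}-z)^TS_G^{(j)}(u_{j,G}-z).
\]
The formula for $\hat u_G$ is the normal equation for minimizing $\Phi_G$. The minimum is over all $z$ or, after the change of basis, over all $z$ with the common means. By (ii) and (iii), $z=R_G(u_j-y_j^G)$ is a competitor in both cases. By (i) and the minimum property of $S^{(j)}$, we have $\Phi_G(z)\le\sum_ja_j(y_j^G)$.
\end{proof}

\subsection{FETI-DP and BDDC preconditioners}

Let $\widetilde S_\Gamma$ and $\widehat S_\Gamma$ be the matrices of $|\cdot|_S^2$ on $\widetilde W_\Gamma$ and $\widehat W_\Gamma$. BDDC preconditions $\widehat S_\Gamma$ with $M^{-1}=E_D\widetilde S_\Gamma^{-1}E_D^T$. FETI-DP preconditions $B\widetilde S_\Gamma^{-1}B^T$ with $B_D\widetilde S_\Gamma B_D^T$, where $B$ is the jump operator and $B_D^TB=P_D$.

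By \cite[Theorems 4.1 and 4.2]{MS}, the two preconditioned operators have the same eigenvalues, except possibly for $1$, and these lie in $[1,\omega]$, where
\begin{equation}\label{omega}
\omega=\sup_{u\in\widetilde W_\Gamma}\frac{|E_Du|_S^2}{|u|_S^2}=\sup_{u\in\widetilde W_\Gamma}\frac{|P_Du|_S^2}{|u|_S^2}.
\end{equation}
Moreover, $M^{-1}\widehat S_\Gamma=E_DE_D^*$, with the adjoint taken in the $S$ inner product. Hence $\omega$ is the largest eigenvalue.

\section{Convergence rate estimate}\label{sec:conv}

We begin with some standard facts. Let $\Omega_{j,d}$ be the set of points of $\Omega_j$ within distance $2d$ of $\partial\Omega_j$.

\begin{proposition}\label{tools}
Let $f\in V_h(\Omega_j)$. On each element $K$, with sums over its nodes,
\begin{equation}\label{nodal}
\|f\|_{L^2(K)}^2\sim h^3\sum_xf(x)^2,\qquad |f|^2_{H^1(K)}\sim h\sum_{x,x'}(f(x)-f(x'))^2 .
\end{equation}
For each edge $\cE$ of $\Omega_j$,
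\begin{equation}\label{edge}
h\sum_{x\in\cE}f(x)^2\lesssim L\big(|f|_j^2+H^{-2}\|f\|_j^2\big).
\end{equation}
For each face $\cF$ there is $\vartheta_\cF\in V_h(\Omega_j)$, with values in $[0,1]$, equal to $1$ at the nodes of $\cF$ and to $0$ at the other nodes of $\partial\Omega_j$, such that
\begin{equation}\label{face}
|\vartheta_\cF|_j^2\lesssim HL,\qquad |I^h(\vartheta_\cF f)|_j^2\lesssim L^2\big(|f|_j^2+H^{-2}\|f\|_j^2\big).
\end{equation}
Finally, for $0<d\le\ell\le H$,
\begin{equation}\label{strip}
\|f\|^2_{L^2(\partial\Omega_j)}+d^{-1}\|f\|^2_{L^2(\Omega_{j,d})}\lesssim\ell\,|f|_j^2+\ell^{-1}\|f\|_j^2 .
\end{equation}
\end{proposition}

The equivalences \eqref{nodal} follow by scaling, and \eqref{edge} and \eqref{face} are in \cite[Section 4.6]{TW}. Estimate \eqref{strip} is the scaled trace inequality. It follows by integrating $\sup g^2\lesssim\ell\int(g')^2+\ell^{-1}\int g^2$ over the transversal segments, of length $\sim H$, in the Lipschitz charts of $\partial\Omega_j$.

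Define $T_\cF f=I^h(\vartheta_\cF f)$ and $T_\cE f=\sum_{x\in\cE}f(x)\varphi_x$. For every class $G$, the function $T_Gf$ equals $f$ on $G$, vanishes at the other nodes of $\partial\Omega_j$, and satisfies $|T_Gf|\le|f|$ at all nodes. We call $f$ \emph{balanced on $G$} if $\mean{f}{G'}=0$, where $G'$ is either $G$ or, if $G$ is a face, one of its edges.

\begin{lemma}\label{cut}
If $f\in V_h(\Omega_j)$ is balanced on $G$, then $|T_Gf|_j^2\lesssim L^2|f|_j^2$ and $\|f\|_j^2\lesssim LH^2|f|_j^2$.
\end{lemma}

\begin{proof}
Write $f=g+c$, where $c$ is the mean of $f$ over $\Omega_j$, so that $\|g\|_j\lesssim H|f|_j$. Then $c=-\mean{g}{G'}$. By \eqref{edge}, or by \eqref{strip} with $\ell=H$, we get $Hc^2\lesssim L|f|_j^2$. This gives the second estimate. For a face, \eqref{face} yields $|T_\cF f|_j^2\lesssim L^2|f|_j^2+c^2HL$. For an edge, \eqref{nodal} and \eqref{edge} yield $|T_\cE f|_j^2\lesssim h\sum_{x\in\cE}f(x)^2\lesssim L|f|_j^2+Hc^2$.
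\end{proof}

\begin{lemma}\label{ext}
For neighbours $\Omega_j,\Omega_k$ there is a linear map $X_{jk}:V_h(\Omega_k)\to V_h(\Omega_j)$ that keeps the values at their common nodes and satisfies $\|X_{jk}f\|_j\lesssim\|f\|_k$ and $|X_{jk}f|_j\lesssim|f|_k$. We set $X_{jj}=I$.
\end{lemma}

\begin{proof}
Stein's operator \cite[Chapter VI]{Stein} extends functions from $\Omega_k$ to $\mathbb R^3$, boundedly in both $L^2$ and $H^1$. Apply it, after scaling, to $f$ minus its mean, and add the mean back. By the Poincar\'e inequality, the result $\tilde f$ satisfies $\|\tilde f\|_{L^2(\Omega_j\cup\Omega_k)}\lesssim\|f\|_k$ and $|\tilde f|_{H^1(\mathbb R^3)}\lesssim|f|_k$.

We now interpolate in the manner of \cite{SZ}. For each node $x\in\overline\Omega_j$, choose an element $K_x\ni x$, in $\Omega_k$ if $x\in\overline\Omega_k$ and in $\Omega_j$ otherwise. Let $X_{jk}f(x)$ be the value at $x$ of the $L^2(K_x)$ projection of $\tilde f$ onto the local shape functions. Common nodal values are preserved. For every constant $t$,
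\[
|X_{jk}f(x)-t|\lesssim h^{-3/2}\|\tilde f-t\|_{L^2(K_x)} .
\]
Taking $t=0$ in this inequality and using \eqref{nodal} gives the $L^2$ bound. For the $H^1$ bound on an element, take for $t$ the mean of $\tilde f$ over a ball of radius $2h$ centred in that element, and apply the Poincar\'e inequality on the ball.
\end{proof}

The next lemma is the reason why no upper bound on $\gamma$ is needed. We denote by $\med$ the median of three numbers.

\begin{lemma}\label{trunc}
For $f,g\in V_h(\Omega_j)$, let $\psi=I^h\med(0,f,g)$. Then $\psi$ vanishes at every node where $g$ does, and
\[
\|\psi\|_{\gamma,j}\le\|f\|_{\gamma,j},\qquad|\psi|_j^2\lesssim|f|_j^2+|g|_j^2 .
\]
\end{lemma}

\begin{proof}
We have $|\med(0,a,b)|\le\min\{|a|,|b|\}$, which proves the first two claims because the mass is lumped. The last one follows from \eqref{nodal} and the inequality $|\med(0,a,b)-\med(0,a',b')|\le\max\{|a-a'|,|b-b'|\}$.
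\end{proof}

We now introduce the quantities that appear in the estimate. With maxima over ordered pairs $(j,k)$ of neighbours, let
\begin{equation}\label{Jk}
J=\max_{(j,k),\,\star}\frac{\sigma_M^{\star(j)}}{\sigma_M^{\star(k)}},\qquad
\varkappa=\max\Big\{1,\ \max_{(j,k)}\frac{\min\{\alpha_j^i,\alpha_k^e\}}{\max\{\epsilon_j,\epsilon_k\}}\Big\}.
\end{equation}
Thus $J$ is the largest conductivity jump. We have $\varkappa\le J$, and $\varkappa=1$ if the same component is dominant in all subdomains, whatever the jumps. Next, with the convention that division by zero gives $\infty$, let
\begin{equation}\label{nu}
\mu=\frac{\gamma_M}{\gamma_m},\qquad
\ell_j=\med\Big(h,\sqrt{\epsilon_j/\gamma_m},H\Big),\qquad
d_j=\med\Big(h,\sqrt{\epsilon_j/\gamma_M},H\Big),\qquad
\nu=\max_j\frac{\ell_j}{d_j}.
\end{equation}
The lengths $\ell_j$ and $d_j$ are the widths of the thickest and thinnest boundary layers of the transmembrane potential, restricted to $[h,H]$. Since $\epsilon_j\ge h^2\gamma_m$, we have $\gamma_m\ell_j^2\le\epsilon_j$, with equality if $\ell_j<H$. Also
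\[
1\le\nu\le\min\{\sqrt\mu,\,H/h\}.
\]

\begin{theorem}\label{main}
Assume \eqref{pos} and $\Lambda<\infty$, and let the deluxe scaling be used. For every $\tau>0$, the condition numbers of the BDDC and FETI-DP preconditioned operators satisfy
\begin{align*}
\mathrm{(a)}\quad&\cond\lesssim\Lambda\,J\,L^2&&\text{for V+E},\\
\mathrm{(b)}\quad&\cond\lesssim\Lambda\,(\varkappa L^2+\nu L)&&\text{for V+E and for V+E+F},\\
\mathrm{(c)}\quad&\cond\lesssim\Lambda\,(L^2+\mu)&&\text{for V+E+F},\\
\mathrm{(d)}\quad&\cond\lesssim\Theta\,L^2&&\text{for V+E and for V+E+F}.
\end{align*}
\end{theorem}

Part (d) follows from the classical argument. It is included so that the theorem improves on \eqref{old} for all values of the coefficients.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, the following hold.
\begin{enumerate}
\item If the conductivity coefficients are constant in space, with arbitrary fiber directions, then V+E gives $\cond\lesssim\max_\star(\sigma_M^\star/\sigma_m^\star)\,L^2$ for every $\tau$ and every $\gamma\ge0$.
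\item If $\tau\sigma_M^{\star(j)}\le h^2\gamma_m$ for all $j$ and $\star$, then both coarse spaces give
\[
\cond\lesssim\Lambda_0L^2,\qquad\Lambda_0=\max_j\frac{\max\{\sigma_M^{i(j)},\sigma_M^{e(j)}\}}{\sigma_m^{i(j)}+\sigma_m^{e(j)}},
\]
for arbitrary jumps between subdomains and arbitrary $\gamma_M$. The case $\sigma_m^{i(j)}=0$ is allowed.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $J=1$. In the second, $\varkappa=1$, $\nu\le\sqrt2$ and $\Lambda=\Lambda_0$.
\end{proof}

By \eqref{omega}, the theorem is a consequence of the following lemma.

\begin{lemma}\label{core}
In each of the cases (a)--(d), $|P_Du|_S^2$ is bounded by a constant times the stated right-hand side times $|u|_S^2$, for all $u\in\widetilde W_\Gamma$.
\end{lemma}

\begin{proof}
Extend each $u_j$ to $\Omega_j$ with minimal energy $a_j$, and put $v_j=[u_j]$. For a class $G$, let $B_G=\sum_{j\in\cN_G}b_j(u_j)$. By \eqref{ab}, $\sum_GB_G\lesssim\Lambda|u|_S^2$. In view of Lemma \ref{compare}, parts (a), (b), (c) follow if, for each $G$, we find admissible functions with $b_j(y_j)/B_G$ bounded by a constant times $JL^2$, $\varkappa L^2+\nu L$, $L^2+\mu$, respectively.

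Two observations are used repeatedly. Let $j,k\in\cN_G$, and let $f_j,f_k$ be the same linear combination of the components of $u_j,u_k$. Then $f_j-X_{jk}f_k$ equals $f_j-f_k$ on $\overline G$, so it has zero mean on every primal class in $\overline G$. All edges are primal, so it is balanced on $G$. Lemmas \ref{cut} and \ref{ext} give
\begin{equation}\label{jump}
|T_G(f_j-X_{jk}f_k)|_j^2\lesssim L^2\big(|f_j|_j^2+|f_k|_k^2\big).
\end{equation}
Next, suppose that $\psi\in V_h(\Omega_j)$ equals $v_j-v_k$ on $G$ and vanishes at all other nodes. The value $\gamma_x$ is the same for both subdomains and $m_x^{(j)}\sim m_x^{(k)}$, so
\begin{equation}\label{shared}
\|\psi\|_{\gamma,j}^2\lesssim\|v_j\|_{\gamma,j}^2+\|v_k\|_{\gamma,k}^2\le B_G .
\end{equation}

\medskip\noindent
{\bf (a) Edge contributions.}
Fix $k\in\cN_\cE$ and set $y_j^\star=T_\cE(u_j^\star-X_{jk}u_k^\star)$. These functions are admissible. Since $\alpha_j^\star\le J\alpha_k^\star$, the estimates \eqref{jump} and \eqref{shared} give $b_j(y_j)\lesssim JL^2B_\cE$.

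\medskip\noindent
{\bf (a) Face contributions.}
Let $\cN_\cF=\{j,k\}$. Let $\underline\alpha$ be the smallest of the four numbers $\alpha_j^\star,\alpha_k^\star$. Let $q$ be the component in which it is attained, and let $p=q'$. Then
\begin{equation}\label{Q}
\alpha_j^q,\ \alpha_k^q\le J\underline\alpha,\qquad
\underline\alpha\,Q\le B_\cF,\quad\text{where }Q=\sum_\star\big(|u_j^\star|_j^2+|u_k^\star|_k^2\big).
\end{equation}
Define the pairs $y_j,y_k$ by
\begin{align*}
y_j^p&=0,&[y_j]&=I^h\med\big(0,\,v_j,\,T_\cF(v_j-X_{jk}v_k)\big),\\
y_k^p&=T_\cF(u_k^p-X_{kj}u_j^p),&[y_k]&=I^h\med\big(0,\,v_k,\,T_\cF(v_k-X_{kj}v_j)\big).
\end{align*}
By Lemma \ref{trunc}, they vanish at the boundary nodes outside $\cF$. On $\cF$, both $u_j-y_j$ and $u_k-y_k$ have the $p$-component $u_j^p$. Moreover, at the nodes of $\cF$,
\[
v_j-[y_j]=v_j-\med(0,v_j,v_j-v_k)=\med(v_j,0,v_k)=v_k-[y_k].
\]
Since $\cF$ is not primal, $y_j$ and $y_k$ are admissible.

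Let $l\in\{j,k\}$. Lemma \ref{trunc} and \eqref{jump} give
\[
\|[y_l]\|_{\gamma,l}^2\le\|v_l\|^2_{\gamma,l}\le B_\cF,\qquad|[y_l]|_l^2+|y_l^p|_l^2\lesssim L^2Q .
\]
As $y_l^q=y_l^p\pm[y_l]$, we deduce from \eqref{Q} that $\alpha_l^q|y_l^q|_l^2\lesssim JL^2B_\cF$. Finally, \eqref{jump} and $\alpha_k^p\le J\alpha_j^p$ give $\alpha_k^p|y_k^p|_k^2\lesssim JL^2B_\cF$. This proves (a).

\medskip
For (b) and (c) we need boundary layer functions $\eta_d\in V_h(\Omega_j)$, $h\le d\le H$. Let $\eta_H=1$. Let $\eta_h$ be $1$ at the nodes of $\partial\Omega_j$ and $0$ at all other nodes. For $h<d<H$, let $\eta_d=I^h\max\{0,1-\dist(\cdot,\partial\Omega_j)/d\}$. In every case,
\[
0\le\eta_d\le1,\qquad\eta_d=1\text{ on }\partial\Omega_j,\qquad|\nabla\eta_d|\lesssim d^{-1},
\]
and $\eta_d$ vanishes outside $\Omega_{j,d}$, a set of volume $\lesssim H^2d$.

\medskip\noindent
{\bf (b) Face and edge contributions.}
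Choose $r\in\cN_G$ for which $\alpha_r^{s(r)}$ is largest, and put $p=s(r)$. Choose $l\in\cN_G$ for which $\epsilon_l$ is largest. For $j\in\cN_G$, define the pair $Z_j$ by
\[
Z_j^p=X_{jr}u_r^p,\qquad[Z_j]=X_{jl}v_l .
\]
Its values on $\overline G$ do not depend on $j$, and it has the same means as $u_j$ on the primal classes in $\overline G$. With $s=s(j)$, $d=d_j$, $\ell=\ell_j$ and $f=v_j-X_{jl}v_l$, set
\[
y_j^s=T_G(u_j^s-Z_j^s),\qquad[y_j]=I^h(\eta_d\,T_Gf).
\]
Then $y_j=u_j-Z_j$ on $G$, and these functions are admissible. We estimate the three terms in \eqref{split}.

If $s=p$, then \eqref{jump} and $\alpha_j^s\le\alpha_r^p$ give $\alpha_j^s|y_j^s|_j^2\lesssim L^2B_G$. If $s\ne p$, then $j\neq r$ and $Z_j^s=X_{jr}u_r^p\pm X_{jl}v_l$. In this case
\[
\alpha_j^s=\min\{\alpha_j^s,\alpha_r^p\}\le\varkappa\max\{\epsilon_j,\epsilon_r\}\le\varkappa\,\epsilon_l .
\]
Since $u_j^s-Z_j^s$ is balanced on $G$, Lemmas \ref{ell}, \ref{cut} and \ref{ext} yield
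\[
\alpha_j^s|y_j^s|_j^2\lesssim L^2\big(\alpha_j^s|u_j^s|_j^2+\alpha_r^p|u_r^p|_r^2+\varkappa\,\epsilon_l|v_l|_l^2\big)\lesssim\varkappa L^2B_G .
\]

We turn to $[y_j]$. Since $\epsilon_j\le\epsilon_l$, Lemmas \ref{ell} and \ref{ext} give $\epsilon_j|f|_j^2+\gamma_m\|f\|_j^2\lesssim B_G$. It follows that
\[
\epsilon_j\big(|f|_j^2+\ell^{-2}\|f\|_j^2\big)\lesssim LB_G .
\]
Indeed, if $\ell<H$ then $\epsilon_j\ell^{-2}=\gamma_m$, and if $\ell=H$ we apply Lemma \ref{cut} to the balanced function $f$. By \eqref{strip},
\begin{equation}\label{layer}
\epsilon_jd^{-2}\|f\|^2_{L^2(\Omega_{j,d})}\lesssim\frac{\ell}{d}\,LB_G\le\nu LB_G .
\end{equation}
The product rule for nodal differences, \eqref{nodal} and the nodal bound $|T_Gf|\le|f|$ now give
\[
\epsilon_j|[y_j]|_j^2\lesssim\epsilon_j|T_Gf|_j^2+\epsilon_jd^{-2}\|f\|^2_{L^2(\Omega_{j,d})}\lesssim(L^2+\nu L)B_G .
\]
It remains to bound the reaction term. If $d>h$, then $\gamma_M\le\epsilon_jd^{-2}$, so \eqref{layer} gives $\|[y_j]\|^2_{\gamma,j}\lesssim\nu LB_G$. If $d=h$, then $[y_j]$ vanishes at all nodes outside $G$, and \eqref{shared} applies. This proves (b).

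\medskip\noindent
{\bf (c) Edge contributions.}
We may assume $\gamma_m>0$. Every class is now primal, so $\mean{u_j}{G}$ does not depend on $j$. Set $y_j^\star=T_\cE(u_j^\star-\mean{u_j^\star}{\cE})$. By Lemma \ref{cut}, the diffusion terms of $b_j(y_j)$ are $\lesssim L^2b_j(u_j)$. Also
\[
\|[y_j]\|_{\gamma,j}^2\lesssim\gamma_Mh^3\sum_{x\in\cE}\big(v_j(x)-\mean{v_j}{\cE}\big)^2\le\gamma_Mh^3\sum_{x\in\cE}v_j(x)^2\lesssim\mu\,b_j(u_j).
\]

\medskip\noindent
{\bf (c) Face contributions.}
With $s=s(j)$, $\ell=\ell_j$ and $c=\mean{v_j}{\cF}$, set
\[
y_j^s=T_\cF\big(u_j^s-\mean{u_j^s}{\cF}\big),\qquad[y_j]=T_\cF(v_j-c\,\eta_\ell).
\]
On $\cF$ we have $y_j=u_j-\mean{u_j}{\cF}$. Hence these functions are admissible, and both arguments of $T_\cF$ are balanced. By \eqref{strip},
\[
H^2c^2\lesssim\ell|v_j|_j^2+\ell^{-1}\|v_j\|_j^2 .
\]
If $\ell=H$, then $|\eta_\ell|_j=0$. Otherwise $\epsilon_j=\gamma_m\ell^2$, and
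\[
\epsilon_jc^2|\eta_\ell|_j^2\lesssim\epsilon_jc^2H^2/\ell\lesssim\epsilon_j|v_j|_j^2+\gamma_m\|v_j\|_j^2\lesssim b_j(u_j).
\]
By Lemma \ref{cut}, the first two terms of \eqref{split} for $y_j$ are therefore $\lesssim L^2b_j(u_j)$. For the third, $\gamma_m\ell^2\le\epsilon_j$ gives
\[
\|[y_j]\|_{\gamma,j}^2\lesssim\|v_j\|_{\gamma,j}^2+\gamma_Mc^2H^2\ell\lesssim\|v_j\|^2_{\gamma,j}+\mu\big(\epsilon_j|v_j|_j^2+\gamma_m\|v_j\|_j^2\big)\lesssim\mu\,b_j(u_j).
\]
This proves (c).

\medskip\noindent
{\bf (d) Face and edge contributions.}
For each $\star$, choose $k=k(\star)\in\cN_G$ for which $\sigma_m^{\star(k)}$ is largest. The functions $y_j^\star=T_G(u_j^\star-X_{jk}u_k^\star)$ are admissible. Both estimates of Lemma \ref{cut} give
\[
a_j(y_j)\lesssim L^2\sum_\star\big(\tau\sigma_M^{\star(j)}+H^2\gamma_M\big)\big(|u_j^\star|_j^2+|u_{k(\star)}^\star|_{k(\star)}^2\big)\lesssim\Theta L^2\sum_{l\in\cN_G}a_l(u_l).
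\]
Lemma \ref{compare} concludes the proof.
\end{proof}

\begin{remark}
\emph{The whole beat slab test of \cite{HPS} has $\tau=0.05$, $\chi C_m=1$, $h=0.03$ and $H\ge0.24$, in the units used there. The positivity range $\tau\le0.37$ reported in that paper gives $\gamma_m\ge0.86$. The largest conductivity is $3\cdot10^{-3}$, so the second part of Corollary \ref{cor} applies, with $\Lambda_0<4.3$. For the same data, $\Theta>3\cdot10^4$. This compares the explicit factors only, not the generic constants.}
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $\Omega=(-2H,2H)^3$ is split into $64$ cubes of side $H$. The mesh consists of cubes of side $h$, and $n=H/h$ is a multiple of $8$. Using side lengths in place of diameters affects only constants. Recall that $\omega$ in \eqref{omega} is the largest eigenvalue of both methods.

\begin{theorem}\label{lower}
The following statements hold for every scaling in the sense of Section \ref{sec:dd} and every $\tau>0$. Except in (iii), they hold for both coarse spaces.
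\begin{itemize}
\item[(i)] If the bounds $\sigma_m^\star,\sigma_M^\star$ are the same in all subdomains, then for every $\gamma\ge0$,
\[
\omega\gtrsim\frac{\sigma_m^i+\sigma_m^e}{\sigma_M^i+\sigma_M^e}\,L^2 .
\]
\item[(ii)] For $1\le K\le n$ there are isotropic coefficients with $\varkappa=1$, $J=K$ and $\nu\le\sqrt\mu=K$ for which $\omega\gtrsim K$. With the same $\gamma$ and $D_i=D_e=I$, the $\rho$-scaling has $\omega\gtrsim K$.
\item[(iii)] For $1\le K\le n$ there are isotropic coefficients with $\mu=\nu=1$ and $\varkappa\le J=K$ for which V+E has $\omega\gtrsim K$.
\item[(iv)] For $K\ge1$ there are constant conductivities with $\Lambda\le K$ for which $\omega\gtrsim K$, for every $\gamma\ge0$.
\end{itemize}
Moreover, the smallest eigenvalue of the BDDC operator satisfies
\begin{equation}\label{lmin}
\lambda_{\min}\lesssim\max_j\frac{\sigma_M^{i(j)}+\sigma_M^{e(j)}}{\sigma_m^{i(j)}+\sigma_m^{e(j)}} .
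\end{equation}
\end{theorem}

Thus, for isotropic conductivities, the bounds (i)--(iii) also hold for the BDDC condition number. For fixed positive conductivity coefficients that are constant in space, BDDC deluxe with V+E has a condition number of exact order $L^2$ on this domain, uniformly in $\tau$ and $\gamma\ge0$. With $K=n$, part (ii) shows that the $\rho$-scaling can have a condition number of order at least $H/h$ in this same setting. Part (iii) gives coefficients for which adding the face constraints reduces the deluxe condition number from at least order $H/h$ to $O(L^2)$.

\begin{proof}
Let $\Omega_1=(-H,0)\times(0,H)^2$ and $\Omega_2=(0,H)^3$, and let $\cF$ be their common face. We label the nodes of $\Omega_2$ by $(a,b,c)\in\{0,\dots,n\}^3$, so that $\cF$ lies in $\{a=0\}$, and those of $\Omega_1$ by reflection. On this mesh, $|f|_j^2\sim h\sum(\delta f)^2$, where $\delta f$ runs over the differences of $f$ along the mesh edges. If $f$ vanishes on the closed face of $\Omega_j$ opposite to $\cF$, integration in $x_1$ gives
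\begin{equation}\label{opp}
\frac hn\sum_{x\in\cF}f(x)^2\lesssim\|\partial_1f\|_j^2,\qquad j=1,2 .
\end{equation}
In Examples 2--4, $y=P_Du$, extended with minimal energy. It vanishes on every class where $u$ is continuous, and $y_1-y_2=u_1-u_2$ on $\cF$. In all three examples, \eqref{opp} applies to the components of $y_1$ and $y_2$.

\paragraph{Example 1: the squared logarithm.}
Define
\[
\phi(a,b,c)=\log\frac{n}{1+\max\{a,b\}}\ \sin\frac{2\pi c}{n}.
\]
It vanishes at the vertices and has zero mean on all edges and faces. The squared differences in the first two directions sum to $\lesssim n\sum_{r=1}^nr^{-1}$. Those in the third direction sum to $\lesssim n^{-1}\sum_{r=1}^{n+1}r\log^2(n/r)\lesssim n$. Keeping only the terms with $1+b\le\sqrt n$ in the sum below, we obtain
\begin{equation}\label{phi}
|\phi|_2^2\lesssim HL,\qquad h\sum_{b,c=1}^{n-1}\frac{\phi(0,b,c)^2}{b}\gtrsim HL^3 .
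\end{equation}

Suppose that $f\in V_h(\Omega_j)$, $j\in\{1,2\}$, vanishes at the nodes of the open face $\{b=0\}$. Join $(0,b,c)$ to $(b,0,c)$ by two straight segments through $(b,b,c)$. This path has $2b$ mesh edges, and different paths share no edge. The Cauchy--Schwarz inequality gives
\begin{equation}\label{hardy}
h\sum_{b,c=1}^{n-1}\frac{f(0,b,c)^2}{b}\lesssim|f|_j^2 .
\end{equation}

For $j=1,2$, let $u^{(j)}\in\widetilde W_\Gamma$ be the trace of $(\phi,\phi)$ in $\Omega_j$ and zero in all other subdomains. Its transmembrane potential vanishes, so $|u^{(j)}|_S^2\lesssim\tau(\sigma_M^i+\sigma_M^e)HL$. The function $E_Du^{(1)}$ vanishes on the open face $\{b=0\}$ of $\Omega_2$, and $E_Du^{(2)}$ vanishes on that of $\Omega_1$. Their sum is $(\phi,\phi)$ on $\cF$. Applying \eqref{hardy} to each component and using \eqref{phi}, we find
\[
\tau(\sigma_m^i+\sigma_m^e)HL^3\lesssim|E_Du^{(1)}|_S^2+|E_Du^{(2)}|_S^2\lesssim\omega\,\tau(\sigma_M^i+\sigma_M^e)HL .
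\]
This proves (i).

\paragraph{Example 2: conductivity jumps and a varying reaction coefficient.}
Let $D_i=D_e=KI$ for $x_1<0$ and $D_i=D_e=I$ for $x_1>0$. Let $U=[0,H/4]\times[H/8,H/4]^2$. Take $\gamma_x=\tau K^2/H^2$ at the nodes of $U$ with $x_1>0$, and $\gamma_x=\tau/H^2$ at all other nodes.

Choose $\beta\in V_h(\Omega_2)$, with $|\beta|\le1$ and $|\nabla\beta|\lesssim H^{-1}$, that equals $1$ on $U$, vanishes on $\partial\Omega_2\setminus\cF$ and is odd about the plane $x_2=H/2$. Let $u=(1-\beta,0)$ in $\Omega_2$ and $u=(1,0)$ in all other subdomains. Then $u\in\widetilde W_\Gamma$. Since $[u]=0$ wherever $\gamma$ takes its larger value, $|u|_S^2\lesssim\tau H$.

Let $t=\lceil n/(4K)\rceil$, so that $t\le n/4$ and $t\sim n/K$. Any sequence satisfies
\[
t^{-1}f_0^2\le2\sum_{a=1}^t(f_a-f_{a-1})^2+2t^{-2}\sum_{a=1}^tf_a^2 .
\]
We apply this to $[y_2]$ on the mesh lines normal to $\cF$ in $U$, where $\gamma_xh^3\sim\tau ht^{-2}$ for $1\le a\le t$. We also apply \eqref{opp} to $[y_1]$. This gives
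\begin{equation}\label{ex2}
a_j(y_j)\gtrsim\tau h\,\frac Kn\sum_{x\in\cF\cap U}[y_j](x)^2,\qquad j=1,2 .
\end{equation}
The set $\cF\cap U$ has $\sim n^2$ nodes, and $[y_1]-[y_2]=1$ on it. Hence $|P_Du|_S^2\gtrsim\tau HK$.

If instead $D_i=D_e=I$ everywhere, the bound on $|u|_S$ and the case $j=2$ of \eqref{ex2} still hold. The $\rho$-scaling gives $[y_2]=-1/2$ on $\cF\cap U$, and the same conclusion follows. This proves (ii).

\paragraph{Example 3: a change of the dominant medium.}
Let $(D_i,D_e)=(KI,I)$ for $x_1<0$ and $(D_i,D_e)=(I,KI)$ for $x_1>0$, and let $\gamma\equiv\tau/h^2$. Let $\zeta\in V_h$ be $1$ at the edge and vertex nodes in the plane $x_1=0$, and $0$ at all other nodes. Set
\[
u=(1,1-\zeta)\quad\text{for }x_1<0,\qquad u=(\zeta,0)\quad\text{for }x_1>0 .
\]
This function is continuous on all edges and vertices, so it satisfies the V+E constraints. On each side the dominant component is constant, and $[u]=\zeta$. As $\zeta$ is nonzero at $\lesssim n$ nodes, $|u|_S^2\lesssim\tau H$.

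On $\cF$ we have $y_1-y_2=(1,1)$, and therefore $y_1^i-[y_1]-y_2^e=1$. By \eqref{opp} and $K\le n$,
\[
|P_Du|_S^2\gtrsim\tau h\sum_{x\in\cF}\Big(\frac Kn\,y_1^i(x)^2+\frac Kn\,y_2^e(x)^2+[y_1](x)^2\Big)\gtrsim\tau HK .
\]
This proves (iii).

\paragraph{Example 4: anisotropy.}
Let $D_i=D_e=\operatorname{diag}(K,1,1)$ and $f=I^h\big(\sin(2\pi x_2/H)\sin(\pi x_3/H)\big)$. Set $u=(f,f)$ in the two subdomains that form $(-2H,0)\times(0,H)^2$, and $u=0$ in the others. Then $u$ jumps only across $\cF$, where the jump has zero mean, so $u\in\widetilde W_\Gamma$. Since $\partial_1f=0$ and $[u]=0$, we have $|u|_S^2\lesssim\tau H$. On the other hand, \eqref{opp} gives
\[
|P_Du|_S^2\gtrsim\tau K\frac hn\sum_{x\in\cF}f(x)^2\gtrsim\tau HK .
\]
This proves (iv).

\paragraph{The smallest eigenvalue.}
The BDDC preconditioner satisfies
\[
\hat u^TM\hat u=\min\{|u|_S^2:\ u\in\widetilde W_\Gamma,\ E_Du=\hat u\}.
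\]
Let $\hat u$ be the trace of $(\varphi_0,\varphi_0)$, where $\varphi_0$ is the basis function at the origin. With sums over the eight subdomains that meet there, $|\hat u|_S^2\lesssim\tau h\sum_j(\sigma_M^{i(j)}+\sigma_M^{e(j)})$.

If $E_Du=\hat u$, then in each of these subdomains each component $f$ of $u_j$ differs by $1$ between two vertices. The inverse and Sobolev--Poincar\'e inequalities give
\[
1\lesssim h^{-1/2}\min_{t\in\mathbb R}\|f-t\|_{L^6(\Omega_j)}\lesssim h^{-1/2}|f|_j .
\]
Hence $\hat u^TM\hat u\gtrsim\tau h\sum_j(\sigma_m^{i(j)}+\sigma_m^{e(j)})$. Since $\lambda_{\min}\le|\hat u|_S^2/\hat u^TM\hat u$, this proves \eqref{lmin}.
\end{proof}

\section{Conclusions}

For the mass-lumped Bidomain Jacobian with $\gamma\ge0$ and conductivities comparable in neighbouring subdomains, BDDC and FETI-DP deluxe with vertex and edge constraints have a condition number $O(\Lambda L^2)$, whatever the time step and the ionic model. Conductivity jumps can spoil this bound only in combination with a strongly varying reaction coefficient or with a change of the dominant medium, and both effects do occur.

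The lower bounds treat the factors one at a time, on a cubic partition. We have not shown that their products are attained, nor that the linear dependence on $\mu$ in Theorem \ref{main}(c) is optimal. The truncation argument relies on mass lumping and on $\gamma\ge0$. Consistent mass matrices and indefinite Jacobians are not covered.

\end{document}
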